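# How far smoothness can speed up the optimization of recursive cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the average, or the maximum, of $T$ partial costs $c_t(x_{t-1},x_t)$. The unknowns lie in $[0,1]^d$, with $d$ fixed, and the partial costs are possibly non-convex functions in the unit ball of a Hölder class of order $s$. We show that the best exponent of $1/\epsilon$ in the time needed to attain error $\epsilon$ is $d\max\{2/s,1/2\}$. A deterministic algorithm comes arbitrarily close to this exponent in time nearly linear in $T$. The lower bound is unconditional for $s\le4$. For $s>4$ it assumes the strong exponential time hypothesis, and it already holds for polynomials of degree four. The main tool is an approximate Viterbi step for an arbitrary kernel with four bounded derivatives. For Markov models on the cube whose log-transition densities are this smooth, it reduces the $N^2$ operations per stage of the particle Viterbi search analyzed by Míguez, Crisan and Djurić to $N^{1+\eta}$, for any $\eta>0$, with an additional error of $N^{-2/d}$ per stage.

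**Keywords**

Global optimization; MAP estimation; Viterbi algorithm; sequential Monte Carlo; lower bounds; min-plus product.

**AMS (MSC2020)**

90C26, 90C39, 90C60, 68Q17, 65C35.

## 1 Introduction

Many high-dimensional objective functions are built from terms that each couple two consecutive unknowns. They can be minimized globally by placing a grid in the space of each unknown and running dynamic programming on the resulting trellis. Míguez, Crisan and Djurić [18] studied recursive costs, with additive and minimax costs as their main examples, and generated the grids by sequential Monte Carlo. Their Algorithm 1 selects the best of $N$ sample paths and takes $O(N)$ operations per stage. Their Algorithm 2, which originates in [15], applies the Viterbi recursion to the particles. It is far more accurate in their experiments, but takes order $N^2$ operations per stage. They prove that both methods converge and give a sufficient sample size.

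In this paper we ask how far any algorithm can improve on this trade-off. We fix the dimension $d$ of each unknown, confine it to a cube, and assume that the partial costs have bounded Hölder norm of order $s$. For smooth additive costs with a nondegenerate minimum, Algorithm 2 needs at least order $\epsilon^{-d}$ operations per stage to attain error $\epsilon$ per stage (Remark 2). Our main contribution is to identify the best possible exponent, for both additive and minimax costs, as

$$\gamma=d\max\left\{\frac2s,\frac12\right\}.\tag{1}$$

Theorem 4 gives an algorithm with exponent $\gamma+\eta$ for every $\eta>0$. Theorem 1 shows that $2d/s$ cannot be improved. Theorem 2 shows that $d/2$ cannot be improved, even for quartic polynomials, unless the strong exponential time hypothesis (SETH) fails. Under this hypothesis, smoothness lowers the exponent up to order four and no further.

The lower bounds are short, and most of the work lies in proving that they are attained. We show that a Viterbi step between two sets of $N$ points can be carried out with error $\epsilon$ in time $N+\epsilon^{-d/2-\eta}$, up to logarithms, for every kernel with four bounded derivatives (Theorem 3). No convexity, translation invariance or rank condition is needed. To our knowledge, this result and the exponent (1) are new.

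Fast Viterbi steps are known for special kernels, such as totally monotone matrices [3] and certain distances on regular grids [13]. Dual-tree methods accelerate the search over particles in practice [17]. The closest results are those of Arya, da Fonseca and Mount [4] and Chan [9] on $\epsilon$-kernels and related problems, which give the exponent $d/2+\eta$ for the bilinear kernel $\langle x,y\rangle$. Polynomial kernels can be made bilinear by lifting [2], but the running time then depends on the dimension of the lifted space. We borrow from [4] the idea of a hierarchy of Macbeath regions. We combine it with the Yomdin–Gromov lemma [7, 16], which keeps the exponent tied to $d$, and with an alternating refinement of the two variables, which makes four derivatives sufficient. The latter is reminiscent of butterfly algorithms [8].

As for lower bounds, Theorem 1 is an instance of the classical hidden-bump argument [19]; see [10] for Lipschitz dynamic programming. The exponent $d/2$ is known to limit the approximation of value functions by max-plus combinations of quadratics [14]. Hardness of polynomial problems on paths and on graphs of small treewidth is shown in [5, 11, 12]. Theorem 2 uses a vector form of the Subset Sum encoding in [5, 11], together with the lower bound of [1].

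Sections 2 and 3 fix the notation and the problem. The lower bounds are proved in Section 4, and the fast Viterbi step is constructed in Section 5. Section 6 applies it to additive costs, minimax costs and maximum *a posteriori* (MAP) estimation. Section 7 is a summary.

## 2 Notation

Let $I=[0,1]^d$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm, in which diameters are measured. A finite set $X$ has $\#X$ elements, and $\operatorname{osc}_Xf=\max_Xf-\min_Xf$. A point $x\in X$ is a $\delta$-minimizer of $f$ on $X$ if $f(x)\le\min_Xf+\delta$. A *cubic* is a polynomial of total degree at most three. Second differences are denoted by

$$\Delta\phi(z;h)=\phi(z+h)+\phi(z-h)-2\phi(z).$$

For $s>0$, let $k=\lceil s\rceil-1$. The norm $\|c\|_s$ is the least number that bounds the partial derivatives of $c$ of orders $0,\dots,k$ and the $(s-k)$-Hölder constants of those of order $k$.

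The letter $C$ denotes positive constants that depend only on $d$ and $s$. Constants in $O(\cdot)$ may also depend on parameters that are declared fixed. The notation $\tilde O(\cdot)$ further hides a polynomial in the bit length of the input numbers and in the logarithms of $T$, of the set sizes and of the inverse tolerances.

## 3 Problem statement

We are given partial costs $c_t:I\times I\to\mathbb R$ with $\|c_t\|_s\le1$, $t=1,\dots,T$. Any observations are fixed and absorbed into $c_t$. We consider the two cost functions

$$\mathsf C^+(x_{0:T})=\frac1T\sum_{t=1}^Tc_t(x_{t-1},x_t),\qquad \mathsf C^\vee(x_{0:T})=\max_{1\le t\le T}c_t(x_{t-1},x_t).\tag{2}$$

These are the two families of [18, Section 5], restricted to partial costs that involve two consecutive unknowns. A path is *$\epsilon$-optimal* if its cost exceeds the minimum over $I^{T+1}$ by at most $\epsilon$.

Algorithms run on a random access machine and are charged for bit operations. They access $c_t$ through a deterministic oracle, which returns its value at a rational point to $b$ bits in time polynomial in $b$ and the length of the query. A randomized algorithm must return an $\epsilon$-optimal path with probability at least $2/3$ on every instance.

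## 4 Lower bounds

### 4.1 Number of evaluations

**Theorem 1** *For either cost in (2), every $T\ge1$ and every $\epsilon\le1/C$, a randomized algorithm needs at least $C^{-1}T\epsilon^{-2d/s}$ oracle calls in the worst case.*

**Proof:** Divide $I\times I$ into $M\ge C^{-1}\epsilon^{-2d/s}$ equal cubes, large enough for each to support a smooth bump $\beta\ge0$ of height $4\epsilon$ with $\|\frac12-\beta\|_s\le1$. For each of the $n=\lceil T/2\rceil$ odd values of $t$, mark a cube independently and uniformly, and let $c_t=\frac12-\beta$ with the bump in that cube. For even $t$, let $c_t=0$. The odd stages involve disjoint pairs of unknowns. Hence, for either cost, an $\epsilon$-optimal path visits the marked cube in at least $n/2$ of them.

Suppose that the algorithm makes at most $Q$ calls, and count its output as $n$ further calls. Fix its random bits and the marks of all stages except $t$. The cubes probed at stage $t$ then follow a fixed order until the marked one is reached. Thus the mark is found within the first $M/10$ probes of that stage with probability at most $1/10$. At most $10(Q+n)/M$ stages receive more probes. The expected number of marks found is at least $n/3$, so

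$$\frac n3\le\frac n{10}+\frac{10(Q+n)}M.$$

For $M\ge75$ this gives $Q\ge nM/100$. □

### 4.2 Running time

The Subset Sum problem asks whether some subset of positive integers $w_1,\dots,w_n\le S$ has sum $S$. We use the following hypothesis.

**(H)** There is no $\eta\in(0,1)$ for which a randomized algorithm solves Subset Sum in time $n^{O(1)}S^{1-\eta}$.

Abboud, Bringmann, Hermelin and Shabtay [1] proved that SETH excludes even the running time $2^{o(n)}S^{1-\eta}$. Thus (H) follows from SETH, which we understand in its usual form for randomized algorithms.

**Theorem 2** *Assume (H), and fix $s>0$ and $\eta\in(0,d/2)$. For neither cost in (2) can an $\epsilon$-optimal path be found in time $T^{O(1)}\epsilon^{-d/2+\eta}$. This remains true when the $c_t$ are explicitly given polynomials of degree at most four, with rational coefficients of $O(\log(T/\epsilon))$ bits.*

**Proof:** Take an instance of Subset Sum. Let $B=\lfloor S^{1/d}\rfloor+1$, and let $v_i\in\{0,\dots,B-1\}^d$ list the digits of $w_i$ in base $B$. A set $J$ of indices is a solution exactly when $\sum_{i\in J}v_i$ belongs to

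$$Z=\Big\{z\in\{0,\dots,nB-1\}^d:\ \sum_jz_jB^{j-1}=S\Big\}.$$

The coordinates $z_1,\dots,z_{j-1}$ determine $z_j$ modulo $B$, and the last coordinate is determined by the others. Hence $Z$ has at most $n^{d-1}$ elements and can be listed in time polynomial in $n$ and $\log S$.

Let $M=n(n+1)B$ and $\mathbf 1=(1,\dots,1)$. For $z\in Z$ and $1\le k\le n$, put

$$a_i=\frac{v_i+nB\mathbf 1}M\in\Big[\frac1{n+1},\frac1n\Big]^d,\qquad p=\frac{z+knB\mathbf 1}M\in I.$$

Division with remainder by $nB$ shows that $\sum_{i\in J}a_i=p$ if, and only if, $\#J=k$ and $\sum_{i\in J}v_i=z$. It is therefore enough to decide, for at most $n^d$ targets $p$, whether $p$ is a subset sum of the $a_i$.

For each target take $T=n+2$ and

$$c_1(x,y)=\|y\|^2,\qquad c_{i+1}(x,y)=\|y-x\|^2\,\|y-x-a_i\|^2\quad(1\le i\le n),\qquad c_T(x,y)=\|x-p\|^2.$$

These functions satisfy $\|c_t\|_s\le\Lambda$ for an integer $\Lambda=\Lambda(d,s)$. If $p$ is a subset sum, its partial sums give a path in $I^{T+1}$ on which every $c_t$ vanishes.

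Conversely, suppose that every $c_t$ is at most $\rho^2$ along some path, where $\rho=1/(3(n+1)^2M)$. One of the two norms in $c_{i+1}$ is at least $1/(2n+2)$, so the other is at most $(2n+2)\rho$. Summing the increments of the path gives a set $J$ with

$$\Big\|\sum_{i\in J}a_i-p\Big\|\le2\rho+2n(n+1)\rho<\frac1M.$$

Both vectors lie in $M^{-1}\mathbb Z^d$, so they are equal.

We can now decide the instance. For each target, run the optimization algorithm on the costs $c_t/\Lambda$ with $\epsilon=\rho^2/(\Lambda T)$, and accept if every $c_t$ is at most $\rho^2$ on its output. A negative instance is never accepted, and a positive one is accepted with probability at least $2/3$. Since $1/\epsilon=O(n^{O(1)}S^{2/d})$, the stated running time would solve Subset Sum in time $n^{O(1)}S^{1-2\eta/d}$, up to logarithms. This contradicts (H). □

**Remark 1** *The instances in Theorem 2 are determined by $O(T)$ function values. The obstacle at exponent $d/2$ is therefore computational, and it cannot be detected by counting evaluations.*

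## 5 Algorithms

We first reduce everything to the case $s=4$.

**Lemma 1** *Let $0<s\le4$, $\|c\|_s\le1$ and $0<\epsilon<1$. There is a function $\tilde c$ with $|\tilde c-c|\le\epsilon$ and $\|\tilde c\|_4\le C\epsilon^{1-4/s}$ whose values at rational points are rational and can be computed exactly in time $\tilde O(1)$.*

**Proof:** Take a regular lattice in $I\times I$ whose mesh $\rho\le1/3$ is comparable to a small multiple of $\epsilon^{1/s}$. For each lattice point $z$, choose a block of $4^{2d}$ adjacent lattice points containing it. Let $P_z$ be the polynomial of degree at most three in each variable that interpolates the oracle values, taken with precision $\rho^s$, on this block. Let $\tilde c=\sum_z\chi_zP_z$, where $\{\chi_z\}$ is a nonnegative $C^4$ partition of unity. We take $\chi_z$ supported on the cells adjacent to $z$ and equal, on each cell, to a polynomial of fixed degree with rational coefficients.

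Interpolation reproduces the Taylor polynomials of $c$ of degree $\lceil s\rceil-1\le3$. On each cell, $\tilde c$ is therefore a polynomial of bounded degree within $C\rho^s$ of such a Taylor polynomial, and so within $C\rho^s\le\epsilon$ of $c$. By equivalence of norms on polynomials of bounded degree, its derivatives of order $j\le4$ are bounded by $C(1+\rho^{s-j})\le C\rho^{s-4}$. □

In the rest of this section, $c$ is a kernel with $\|c\|_4\le1$. By Lemma 1 and a rescaling by a constant, we may assume that it can be evaluated exactly.

### 5.1 Partition of a grid

Our aim is to divide a finite set into few cells, so that all the functions that are nearly minimized in a given cell have almost the same shape on it. Let $\mathcal F$ be the class of functions on $I$ whose third partial derivatives are $2$-Lipschitz. It contains the differences $c(\cdot,y)-c(\cdot,y')$ and is closed under the addition of cubics.

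**Lemma 2** *Let $X\subset I$ be a finite set of rational points with $\operatorname{diam}X\le a$.*

*(i) In time $\tilde O(\#X)$ one can compute a vector of cubics $\alpha=(\alpha_1,\dots,\alpha_m)$, with $m\le C$ and $\alpha(X)\subset[-1,1]^m$, such that for every $f\in\mathcal F$ there is $b\in\mathbb R^m$ with*

$$|b|\le C(\operatorname{osc}_Xf+a^4),\qquad\operatorname{osc}_X\big(f-\langle b,\alpha\rangle\big)\le Ca^4.\tag{3}$$

*(ii) Fix $\nu>0$ and let $\mu\ge a^4$. In time $\tilde O(\#X)$ one can divide $X$ into $O(1)$ pieces, on each of which every $f\in\mathcal F$ with $\operatorname{osc}_Xf\le\mu$ has oscillation at most $\nu\mu$.*

**Proof:** Choose $x^0\in X$. Given $x^0,\dots,x^{i-1}$, compute a basis of the cubics that vanish at these points. Stop if all of them vanish on $X$. Otherwise take one that does not, let $x^i$ maximize its absolute value on $X$, and divide it by its value at $x^i$ to obtain $\alpha_i$. The process stops after $m\le C$ steps.

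For a cubic $q$, define $b_i=q(x^i)-q(x^0)-\sum_{j<i}b_j\alpha_j(x^i)$. Then $|b_i|\le2^{i-1}\operatorname{osc}_Xq$. The cubic $q-q(x^0)-\langle b,\alpha\rangle$ vanishes at $x^0,\dots,x^m$, hence on $X$. Taking for $q$ the Taylor cubic of $f$ at $x^0$ proves (i).

For (ii), divide $X$ by cubes of side $\nu'a$, where $\nu'\le1$. Compute $\alpha$ for each part, and divide the part again according to the cube of side $\nu'$ that contains $\alpha(x)$. By (3), the oscillation of $f$ on a piece is at most $C\nu'\mu$. It suffices to take $\nu'$ small. □

We need two covering results. The first is a version for functions of the known bound on the number of disjoint Macbeath regions of a convex body [4, Lemma 2.6].

**Lemma 3** *Let $\psi$ be convex and $\Lambda$-Lipschitz on $[-3,4]^d$, and let $0<\kappa\le1/2$. Then $I$ is a union of at most $C(d,\Lambda)\,(\kappa^{-1}\log\kappa^{-1})^{d/2}$ sets $R$ such that*

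$$\|u'-u\|^2\le\kappa\quad\text{and}\quad\Delta\psi\big(u;2(u'-u)\big)\le\kappa\qquad\text{for all }u,u'\in R.$$

The proof is given in the Appendix.

The second is the Yomdin–Gromov lemma [7, 16], in the following form. Let $\Sigma\subset[-1,1]^n$ be a compact semialgebraic set of dimension at most $d$. Then $\Sigma$ is covered by the images of at most $A$ continuous maps $I\to\mathbb R^n$ that are $C^2$ in the interior of $I$, with derivatives of orders one and two bounded by $A$. The number $A$ depends only on $n$, $d$, and the number and degrees of the polynomials defining $\Sigma$. It does not depend on their coefficients.

Both results are used only for counting. The algorithm computes neither cover.

**Lemma 4** *There is an integer $C_0=C_0(d)\ge1$ with the following property. Fix $\kappa\in\{4^{-1},4^{-2},\dots\}$. Let $X$ and $a$ be as in Lemma 2, let $U:X\to\mathbb Q$, and suppose that $a^4\le\kappa\mu$. In time $\tilde O(\#X)$ one can compute a partition of $X$ into at most $C_0(\kappa^{-1}\log\kappa^{-1})^{d/2}$ cells $X_j$ of diameter at most $\sqrt\kappa\,a$, and cubics $q_j$, such that*

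$$\operatorname{osc}_{X_j}(f-q_j)\le C_0\kappa\mu\tag{4}$$

*whenever $f\in\mathcal F$, $\operatorname{osc}_Xf\le\mu$, and $X_j$ contains a $\kappa\mu$-minimizer of $U+f$ on $X$.*

**Proof:** *Construction.* Take $\alpha$ from Lemma 2 and let $\mathcal B=\kappa\mathbb Z^m\cap[-C,C]^m$. By (3) and rounding, every $f\in\mathcal F$ with $\operatorname{osc}_Xf\le\mu$ satisfies

$$\operatorname{osc}_X\big(f/\mu-\langle b,\alpha\rangle\big)\le C\kappa\quad\text{for some }b\in\mathcal B.\tag{5}$$

For $z\in\mathbb R^m$ define

$$\ell_b(z)=\min_X\big(U/\mu+\langle b,\alpha\rangle\big)-\langle b,z\rangle,\qquad\phi(z)=\max_{b\in\mathcal B}\ell_b(z).$$

The function $\phi$ is convex and $C$-Lipschitz, and $\phi\circ\alpha\le U/\mu$ on $X$.

As long as some point is unassigned, choose one as a centre $x_j$ and put $z_j=\alpha(x_j)$. Let $X_j$ consist of all unassigned $x$ such that

$$|x-x_j|\le\tfrac12\sqrt\kappa\,a,\qquad\Delta\phi\big(z_j;2(\alpha(x)-z_j)\big)\le\kappa.\tag{6}$$

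Choose $b_j\in\mathcal B$ with $\ell_{b_j}(z_j)=\phi(z_j)$, and put $q_j=\mu\langle b_j,\alpha\rangle$. Since $\#\mathcal B=O(1)$, each cell takes time $\tilde O(\#X)$.

*Proof of (4).* For $x\in X_j$ write $h_x=\alpha(x)-z_j$. The function $\phi-\ell_{b_j}$ is convex, nonnegative and zero at $z_j$. By (6), it is at most $\kappa$ on the segment $z_j+[-2,2]h_x$. With $b$ as in (5), the affine function

$$D=\ell_{b_j}-\ell_b=(\phi-\ell_b)-(\phi-\ell_{b_j})$$

is therefore at least $-\kappa$ on all these segments.

If $x\in X_j$ is a $\kappa\mu$-minimizer of $U+f$, then (5) gives

$$D(z_j+h_x)\le U(x)/\mu-\ell_b(\alpha(x))\le C\kappa.$$

Hence $D(z_j)=2D(z_j+h_x)-D(z_j+2h_x)\le C\kappa$. For any $x'\in X_j$ it follows that

$$-\kappa\le D(z_j+h_{x'})=2D(z_j)-D(z_j-h_{x'})\le C\kappa.$$

Up to a constant, $D\circ\alpha$ equals $\langle b-b_j,\alpha\rangle$. Together with (5), this proves (4).

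*Number of cells.* Fix $x^0\in X$ and consider

$$\Sigma=\Big\{\Big(\frac{x-x^0}a,\alpha(x)\Big):x\in\mathbb R^d\Big\}\cap[-1,1]^{d+m}.$$

This set has dimension at most $d$, contains the lift of every point of $X$, and is defined by a bounded number of cubics. The Yomdin–Gromov lemma covers it by the images of $C$ maps $\Gamma=(\Gamma_1,\Gamma_2):I\to\mathbb R^d\times\mathbb R^m$. By Whitney's extension theorem [21, Chapter VI], each extends to $\mathbb R^d$ with a derivative that is bounded by $C$ and $C$-Lipschitz.

The slopes of the $\ell_b$ are bounded, so all the functions $\ell_b(\Gamma_2(u))+C\|u\|^2$ are convex for a suitable $C$. Their maximum $\psi(u)=\phi(\Gamma_2(u))+C\|u\|^2$ is convex and $C$-Lipschitz on $[-3,4]^d$. By Taylor's formula, the points $\Gamma_2(u\pm2(u'-u))$ are within $C\|u'-u\|^2$ of $\Gamma_2(u)\pm2(\Gamma_2(u')-\Gamma_2(u))$. Consequently,

$$\Delta\phi\big(\Gamma_2(u);2(\Gamma_2(u')-\Gamma_2(u))\big)\le\Delta\psi\big(u;2(u'-u)\big)+C\|u'-u\|^2.$$

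Also $|\Gamma_1(u')-\Gamma_1(u)|\le C\|u'-u\|$.

Apply Lemma 3 to $\psi$, with $\kappa$ divided by a large constant that depends only on $d$. Any two points of $X$ whose lifts lie in the same set $\Gamma(R)$ then satisfy (6), with either one as the centre. They cannot both be centres, because the later one would have been assigned to the cell of the earlier one. The number of cells is thus at most the number of sets $\Gamma(R)$. □

We now iterate Lemma 4. For finite sets $X,Y\subset I$ of rational points, consider a function

$$g(x,y)=V(x)+c(x,y)+W(y)\ge0,\qquad(x,y)\in X\times Y,\tag{7}$$

where $V$ and $W$ are arbitrary rational tables. Define

$$\omega(X,Y)=\max_{x,x'\in X,\ y,y'\in Y}\big|g(x,y)-g(x',y)-g(x,y')+g(x',y')\big|,$$

with value zero if either set is empty. This quantity is symmetric in the two variables, so the next result also holds with their roles exchanged.

**Proposition 1** *Fix $\eta>0$ and $\theta\in(0,1)$. Suppose that (7) holds, $\operatorname{diam}X\le a$, $a^4\le\mu$, $\omega(X,Y)\le\mu$ and $0<\delta\le\mu$. In time $\tilde O(\#X)$ one can compute a partition of $X$ into $O((\mu/\delta)^{d/2+\eta})$ cells $X_j$ of diameter at most $a\sqrt{\delta/\mu}$, and representatives $x_j\in X_j$, with the following properties. Call $y$ active for $X_j$ if $\min_{X_j}g(\cdot,y)\le\delta$, and let $A_j$ be the set of such $y$. Then*

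*(i) $g(x_j,y)\le\min_{X_j}g(\cdot,y)+\theta\delta$ for every $y\in A_j$;*

*(ii) $\omega(X_j,A_j)\le\theta\delta$.*

**Proof:** Fix $y_0\in Y$, and put $U=g(\cdot,y_0)$ and $f_y=g(\cdot,y)-U$. Each $f_y$ is the restriction of a function in $\mathcal F$, and $\operatorname{osc}_Xf_y\le\mu$. Fix $\kappa$ so small that

$$\lambda=C_0\kappa<1,\qquad C_0(\kappa^{-1}\log\kappa^{-1})^{d/2}\le\lambda^{-d/2-\eta}.$$

We construct nested partitions. At step $k$, each cell $Z$ has diameter at most $a_k=\kappa^{1+k/2}a$ and carries a cubic $q_Z$ such that

$$\operatorname{osc}_Z(f_y-q_Z)\le\lambda^k\mu\quad\text{for every }y\text{ active for }Z.\tag{8}$$

Note that $a_k^4\le\kappa\lambda^k\mu$. For $k=0$, divide $X$ by cubes of side $\kappa a$ and take $q_Z=0$.

While $\kappa\lambda^k\mu\ge\delta$, apply Lemma 4 to each $Z$, with $U+q_Z$ in place of $U$ and $\lambda^k\mu$ in place of $\mu$. Give the $j$th new cell the cubic $q_Z+q_j$. If $y$ is active for this cell, it is active for $Z$. Since $g\ge0$, the new cell also contains a $\delta$-minimizer on $Z$ of $g(\cdot,y)=(U+q_Z)+(f_y-q_Z)$. Hence (4) gives (8) at step $k+1$.

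At termination, $\delta\le\lambda^k\mu<\delta/\kappa$. The number of cells is $O(\lambda^{-k(d/2+\eta)})=O((\mu/\delta)^{d/2+\eta})$, and $a_k\le\kappa\lambda^{k/2}a\le a\sqrt{\delta/\mu}$. Finally, divide each $Z$ using Lemma 2(ii), with $\nu=\theta\kappa/2$ and the bound $\lambda^k\mu$. On each resulting cell $X_j\subset Z$,

$$\operatorname{osc}_{X_j}(f_y-q_Z)\le\theta\delta/2\quad\text{for all }y\in A_j.$$

Taking differences gives (ii). Choosing $x_j$ to minimize $U+q_Z$ on $X_j$ gives (i).

There are $O(1+\log(\mu/\delta))$ steps, each of which processes disjoint subsets of $X$. The coefficients of each $\alpha$ are obtained from boundedly many input points by boundedly many arithmetic operations. Each $q_Z$ is a sum of logarithmically many terms $\lambda^i\mu\langle b,\alpha\rangle$, with $b$ in a fixed finite set. All numbers therefore have length $\tilde O(1)$, and the total time is $\tilde O(\#X)$. □

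### 5.2 An approximate Viterbi step

**Theorem 3** *Fix $\eta>0$ and let $\|c\|_4\le1$. Given finite sets $X,Y\subset I$ of rational points, any table $V:X\to\mathbb Q$ and $\epsilon\in(0,1)$, a deterministic algorithm computes, in time $\tilde O(\#X+\#Y+\epsilon^{-d/2-\eta})$, a map $\sigma:Y\to X$ such that*

$$V(\sigma(y))+c(\sigma(y),y)\le\min_{x\in X}\big[V(x)+c(x,y)\big]+\epsilon\qquad\text{for all }y\in Y.$$

**Proof:** Fix an integer $L\ge2$ and let $\theta=4^{-L}/(2L+1)$. We improve an approximate solution in rounds indexed by $K=1,2,4,\dots$. In round $K$, put

$$\mu_i=8K^{2-2i}\quad(0\le i\le L),\qquad\delta=\mu_L,\qquad e=\theta\delta.$$

The round receives a map $\sigma_0$ with error at most $\delta/4$. It returns one with error at most $(2L+1)e=4^{-L}\delta$, which is the accuracy required by round $2K$. For $K=1$ we have $\delta/4=2$, so we can start by sending every $y$ to a minimizer of $V$.

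Set $W(y)=\delta/4-V(\sigma_0(y))-c(\sigma_0(y),y)$. Then (7) holds, and $\min_Xg(\cdot,y)\le\delta/4$ for every $y$.

*The recursion.* A *block of level $i$* is a pair of nonempty subsets of the input sets, again written $(X,Y)$, such that

$$\operatorname{diam}X\le K^{-\lceil i/2\rceil},\qquad\operatorname{diam}Y\le K^{-\lfloor i/2\rfloor},\qquad\omega(X,Y)\le\mu_i.$$

The input is a block of level zero. The fourth powers of both diameter bounds are at most $\mu_i$, so Proposition 1 applies to either side of a block, with $\mu=\mu_i$. This is where the order of smoothness four is needed.

For a block of level $L$, choose any $y_0\in Y$ and send all of $Y$ to a minimizer of $g(\cdot,y_0)$ on $X$. For a block of level $i<L$, take the following steps.

1. Apply Proposition 1 to $X$, with tolerance $\delta$. Let $X'$ be the set of representatives.
2. Apply it to $Y$ in the block $(X',Y)$, with tolerance $\delta$. Let $Y'$ be the set of representatives, and let $\hat y$ represent the cell of $y$.
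3. If $i$ is even, apply it to $X'$ in the block $(X',Y')$, with tolerance $\mu_{i+1}$. For each cell $X_j$, form the child
$$\big(X_j,\ \{y\in Y':g(x_j,y)\le\mu_{i+1}\}\big).$$
If $i$ is odd, do the same with the variables exchanged. Discard children with an empty side.
4. Solve the children recursively. Among the points that they return for $\hat y$, let $\sigma(y)$ be one with the least value of $g(\cdot,\hat y)$. If there is none, choose $\sigma(y)\in X$ arbitrarily.

Step 3 divides one diameter bound by $K$, and property (ii) gives $\omega\le\theta\mu_{i+1}$ on each child. The children are therefore blocks of level $i+1$. Moreover, every pair $(x,y)\in X'\times Y'$ with $g(x,y)\le\delta/2$ belongs to a child. Indeed, for even $i$ and $x\in X_j$, property (i) gives $g(x_j,y)\le\delta/2+\theta\mu_{i+1}\le\mu_{i+1}$. The odd case is symmetric.

*Accuracy.* Let $e_i=(2L-2i+1)e$. We claim that, in every block of level $i$ of the recursion,

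$$\min_Xg(\cdot,y)\le\delta/4+2ie\quad\Longrightarrow\quad g(\sigma(y),y)\le\min_Xg(\cdot,y)+e_i.\tag{9}$$

At level $L$ this follows from $\omega\le\theta\mu_L=e$.

Let $i<L$, assume (9) at level $i+1$, and suppose that $v=\min_Xg(\cdot,y)\le\delta/4+2ie$. By property (i) in Step 1, some $x'\in X'$ has $g(x',y)\le v+e$. This point is active for the cell of $y$ in Step 2, so

$$g(x',\hat y)\le v+2e\le\delta/4+2(i+1)e\le\delta/2.$$

Hence $(x',\hat y)$ belongs to a child. By the induction hypothesis, $\bar x=\sigma(y)$ satisfies

$$g(\bar x,\hat y)\le g(x',\hat y)+e_{i+1}\le\delta.$$

Thus $\bar x$ is also active for the cell of $y$. Property (ii) in Step 2 now gives

$$g(\bar x,y)\le g(x',y)+\big[g(\bar x,\hat y)-g(x',\hat y)\big]+e\le v+e_{i+1}+2e=v+e_i.$$

This proves (9). At level zero its premise holds for every $y$, so the round has error at most $(2L+1)e$.

*Running time.* Let $\beta=d+2\eta$. Each block has $O(K^\beta)$ children, so there are $O(K^{\beta i})$ blocks of level $i$. In such a block, $X'$ and $Y'$ have $O(K^{\beta(L-i)})$ points. Forming the children and comparing their answers takes time $\tilde O(K^{\beta(L-i+1)})$. The remaining work is nearly linear in the size of the block, which is $O(K^{\beta(L-i+1)})$ for $i\ge1$. The round therefore takes time

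$$\tilde O\big(\#X+\#Y+K^{\beta(L+1)}\big).$$

Stop after the first round with $\delta\le\epsilon$. There are logarithmically many rounds, and all have $K^{2L-2}=O(1/\epsilon)$. The exponent of $1/\epsilon$ is thus $(d/2+\eta)(L+1)/(L-1)$. Since $\eta$ can be taken arbitrarily small and $L$ arbitrarily large, the theorem follows. □

## 6 Applications

**Theorem 4** *Fix $s>0$ and $\eta>0$, and let $\gamma$ be given by (1). For either cost in (2), with $\|c_t\|_s\le1$ and $\epsilon\in(0,1)$, a deterministic algorithm finds an $\epsilon$-optimal path in time $\tilde O(T\epsilon^{-\gamma-\eta})$.*

It is enough to obtain error $C\epsilon$ when $s=4$ and the partial costs can be evaluated exactly. Indeed, if $s>4$ then $\|c_t\|_4\le C$. If $s\le4$, apply Lemma 1 and divide the new partial costs by $C\epsilon^{1-4/s}$. The required tolerance becomes a constant multiple of $\epsilon^{4/s}$, and the exponent $d/2$ becomes $2d/s$. We treat the two costs in turn.

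### 6.1 Additive cost

**Proof of Theorem 4 for $\mathsf C^+$:** Let $G\subset I$ be a regular grid, including the boundary, whose mesh $h$ is comparable to $\sqrt\epsilon$. Round each coordinate of a minimizing path at random to an adjacent grid value, preserving its mean. By Taylor's formula, the expectation of each partial cost increases by at most $Ch^2$. Hence $G^{T+1}$ contains a $C\epsilon$-optimal path.

Set $V_0=0$. At time $t$, apply Theorem 3 with $X=Y=G$, $V=V_{t-1}$ and $c=c_t$, to obtain $\sigma_t$. Let $V_t(y)$ be

$$V_{t-1}(\sigma_t(y))+c_t(\sigma_t(y),y),\tag{10}$$

rounded up to a multiple of $\epsilon$. By induction, $V_t(y)$ is at least the sum of the partial costs along the path traced back from $y$. It also exceeds the least such sum over grid paths ending at $y$ by at most $2t\epsilon$. Backtracking from a minimizer of $V_T$ gives a $C\epsilon$-optimal path. The time bound follows from $\#G=O(\epsilon^{-d/2})$. □

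### 6.2 Minimax problems

Rounding errors no longer cancel when the partial costs are combined by a maximum. We keep the mesh of order $\sqrt\epsilon$, but allow the points to move along the edges of the grid.

**Proof of Theorem 4 for $\mathsf C^\vee$:** Choose the mesh, comparable to $\sqrt\epsilon$, so that on each grid cell every function $c_t(x,\cdot)$ and $c_t(\cdot,y)$ is within $\epsilon$ of an affine function with partial derivatives bounded by one.

Fix a threshold $\zeta$ and let $X_0$ be the set of grid vertices. Given $X_{t-1}$, we can test a batch of points by applying Theorem 3 with $X=X_{t-1}$, $V=0$ and $c=c_t$. A point $y$ *passes* if $c_t(\sigma(y),y)\le\zeta+6\epsilon$, and in that case we record $\sigma(y)$ as its predecessor.

For every oriented grid edge $(v,v')$ such that $v$ passes, start with $(p,p')=(v,v')$. Repeatedly test the midpoint of $p$ and $p'$. Let it replace $p$ if it passes, and $p'$ otherwise. When $|p-p'|\le\epsilon$, put $v$ and $p$ into $X_t$. All edges are processed together, so a stage uses logarithmically many batches of $O(\epsilon^{-d/2})$ points. If some $X_t$ is empty, report failure. Otherwise, backtracking gives a path of cost at most $\zeta+6\epsilon$.

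Suppose that a path $x^*_{0:T}$ has cost at most $\zeta$. We show that the procedure does not fail, by proving for $1\le t\le T$ that

$$c_t(x,x_t^*)\le\zeta+3\epsilon\quad\text{for some }x\in X_{t-1}.\tag{11}$$

For $t=1$, take a cell containing $x_0^*$ and a vertex that minimizes the affine approximation of $c_1(\cdot,x_1^*)$ on it.

Assume (11), and let $Q$ be a cell containing $x_t^*$. Let $A$ and $B$ be the affine approximations on $Q$ of $c_t(x,\cdot)$ and $c_{t+1}(\cdot,x^*_{t+1})$, respectively, with $B=0$ if $t=T$. On the polytope

$$P=\{y\in Q:A(y)\le A(x_t^*)\}$$

we have $c_t(x,y)\le\zeta+5\epsilon$. Every point of $P$ therefore passes whenever it is tested.

The function $B$ attains its minimum on $P$ at a vertex $y^\circ$. Since $P$ is a cube cut by one half-space, $y^\circ$ lies on an edge of $Q$. One endpoint $v$ of this edge has $A(v)\le A(y^\circ)$, so $[v,y^\circ]\subset P$. In particular, $X_t$ is nonempty. The bisection started from $v$ always has $y^\circ\in[v,p']$, and at its end

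$$\min\{B(v),B(p)\}\le B(y^\circ)+\epsilon\le B(x_t^*)+\epsilon.$$

For $t<T$, the error bound for $B$ now gives (11) at time $t+1$.

Failure thus implies $\zeta<\min\mathsf C^\vee$. Bisection over $\zeta\in[-1,1]$ yields a $7\epsilon$-optimal path after logarithmically many runs. □

### 6.3 MAP estimation

Consider a Markov state-space model with states in $I$, positive prior density and positive likelihoods, where the likelihood at time $t$ depends only on $x_t$. Assume that the logarithms of the prior, the likelihoods and the transition densities are available through an oracle as in Section 3.

**Corollary 1** *Fix $\eta>0$ and $\Lambda\ge1$, and suppose that the log-transition densities have $\|\cdot\|_4$ norm at most $\Lambda$.*

*(i) Take any grids of $N$ rational points per stage, such as those produced by a particle filter. In time $\tilde O(TN^{1+\eta})$ one can find a path through the grids whose log-posterior density is within $TN^{-2/d}$ of that of the exact Viterbi path.*

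*(ii) Suppose also that the log-prior and the log-likelihoods have $\|\cdot\|_2$ norm at most $\Lambda$. Then a path whose log-posterior density is within $T\epsilon$ of the global maximum can be found in time $\tilde O(T\epsilon^{-d/2-\eta})$. For $\epsilon\le1/C$, every randomized algorithm for this task needs $C^{-1}T\epsilon^{-d/2}$ oracle calls in the worst case, without any complexity hypothesis.*

**Proof:** For (i), run the recursion (10) on the given grids, with the negative log-transition densities as partial costs and a small constant multiple of $N^{-2/d}$ as the tolerance. Start from the negative log-prior, and add the negative log-likelihood to $V_t$ at each stage. This is allowed because the table $V$ in Theorem 3 is arbitrary.

For the upper bound in (ii), use the same recursion, with a small multiple of $\epsilon$ as the tolerance, on the regular grid of Section 6.1. The rounding argument there requires only bounded $\|\cdot\|_2$ norms. For the lower bound, take a uniform prior and uniform transitions, and repeat the proof of Theorem 1 with the bumps placed in the log-likelihoods. These are functions of $d$ variables with smoothness two, so $M\ge C^{-1}\epsilon^{-d/2}$. □

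**Remark 2** *The error in Corollary 1(i) is of an order that particle grids already incur at a nondegenerate maximum. Suppose that the transition densities are bounded by $D$. Each particle proposed by the algorithms of [18] at time $t\ge1$ then has density at most $D$. For a MAP path $x^*$, it follows that*

$$\mathsf{Pr}\{\text{some particle at time }t\text{ is within }r\text{ of }x_t^*\}\le DN(2r)^d.\tag{12}$$

*Suppose that the log-posterior density at every path is below its maximum by at least a constant times $\sum_t|x_t-x_t^*|^2$. Choosing $r$ to make (12) equal to $1/2$ shows that the expected loss of Algorithm 2 is at least of order $TN^{-2/d}$. Expected error $\epsilon$ per stage thus requires order $\epsilon^{-d/2}$ particles and order $\epsilon^{-d}$ operations per stage.*

*The bound (12) also shows that, for a unique MAP path, coming within distance $1/k$ with fixed probability requires $N$ of order at least $k^d$. The logarithmic sample size suggested in [18, Remark 5] is therefore not attainable for these models.*

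## 7 Summary

We have considered additive and minimax costs whose partial costs couple two consecutive unknowns in $[0,1]^d$ and have Hölder smoothness $s$. The best accuracy exponent is $2d/s$ for $s\le4$ and, under hypothesis (H), $d/2$ for every larger $s$. For Markov models whose log-transition densities have four bounded derivatives, the trellis search of [18] can be performed with error $N^{-2/d}$ per stage in time almost linear in the number of particles.

These results concern exponents. The constants grow rapidly with $d$ and $1/\eta$, and we make no claim about practical speed. We have not removed the loss $\eta$ from the upper bound, nor treated partial costs with longer memory.

## A Proof of Lemma 3

Constants in this proof may depend on $d$ and $\Lambda$. We smooth $\psi$ by a log-Laplace transform and count the ellipsoids defined by its Hessian. The use of log-concavity to control this Hessian is taken from Bubeck and Eldan [6].

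Let $Q=[-3,4]^d$ and $\psi^*(p)=\max_{u\in Q}[\langle p,u\rangle-\psi(u)]$. For $0<\tau\le1/2$ and $u\in\mathbb R^d$, define

$$F(u)=\frac{\|u\|^2}{2\tau}+\log\int_{\|p\|\le\Lambda+1}\exp\Big(\frac{\langle p,u\rangle-\psi^*(p)}\tau\Big)\,dp.$$

For $u$ in the interior of $Q$, the function $p\mapsto\langle p,u\rangle-\psi^*(p)$ is concave and $C$-Lipschitz. Its maximum is $\psi(u)$, attained at a subgradient of norm at most $\Lambda$. Bound the integral above using this maximum, and below by restricting it to the ball of radius $\tau$ around the subgradient. This gives

$$\big|\tau F(u)-\tfrac12\|u\|^2-\psi(u)\big|\le C\tau\log\tau^{-1}.\tag{13}$$

Let $H=\nabla^2F$ and $\|h\|_u^2=h^\top H(u)h$. The second and third derivatives of the logarithmic term in the direction $h$ are the variance and the third central moment of $\langle p,h\rangle/\tau$ under a log-concave law. In particular, $\|h\|_u^2\ge\|h\|^2/\tau$. A centred log-concave random variable $\xi$ satisfies $|E\xi^3|\le2(E\xi^2)^{3/2}$ [6, Lemma 2]. Hence $|\nabla^3F(u)[h,h,h]|\le2\|h\|_u^3$, that is, $F$ is self-concordant. The Hessian comparison for such functions [20, Theorem 2.1.1] yields

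$$\tfrac12\|h\|_u\le\|h\|_v\le2\|h\|_u\qquad\text{whenever }\|v-u\|_u\le\tfrac12.\tag{14}$$

Let $E(u,r)=\{v:\|v-u\|_u\le r\}$ and $\rho=1/200$. For $u\in I$, the ellipsoid $E(u,\rho)$ lies in $Q$. By (14), the integral of $\sqrt{\det H}$ over it is at least $1/C$. On the other hand, $\nabla F$ is injective and has norm at most $C/\tau$ on $Q$. The Cauchy–Schwarz inequality and a change of variables give

$$\int_Q\sqrt{\det H}\le\Big(\operatorname{vol}Q\int_Q\det H\Big)^{1/2}=\big(\operatorname{vol}Q\cdot\operatorname{vol}\nabla F(Q)\big)^{1/2}\le C\tau^{-d/2}.$$

A maximal family of disjoint ellipsoids $E(u_i,\rho)$, with $u_i\in I$, thus has at most $C\tau^{-d/2}$ members.

For each $u\in I$, the ellipsoid $E(u,\rho)$ meets some $E(u_i,\rho)$. Applying (14) twice, through a common point, gives $\|u-u_i\|_{u_i}\le5\rho$. The sets $R_i=I\cap E(u_i,5\rho)$ therefore cover $I$.

Let $u,u'\in R_i$ and $h=2(u'-u)$. Then $\|h\|_{u_i}\le20\rho$, and so $\|u'-u\|^2\le\tau$. The segment $u+[-1,1]h$ lies in $E(u_i,25\rho)$ and in the interior of $Q$. By (14),

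$$\Delta F(u;h)\le4\|h\|_{u_i}^2\le1.$$

It follows from (13) that $\Delta\psi(u;h)\le C\tau\log\tau^{-1}$. Taking $\tau$ to be a sufficiently small constant multiple of $\kappa/\log\kappa^{-1}$ completes the proof. □
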